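\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\Mh}{\widehat{\mathcal M}}
\newcommand{\Mt}{\widetilde{\mathcal M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\st}[1]{\|#1\|_{\mathrm{st}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Global error propagation under the Riemannian exponential\\
and the rigidity of closed aspherical manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
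Many schemes for manifold-valued data compute in a tangent space and return
to the manifold via the exponential map. Near the base point, the sign of the
curvature decides whether this step amplifies errors. We consider tangent
vectors of arbitrary length, where bounded amplification neither implies nor
follows from nonnegative curvature. We obtain two results for closed connected
Riemannian manifolds of dimension $n\ge2$.

First, an aspherical manifold is flat if and only if each of its exponential
maps is Lipschitz on the whole tangent space. On a non-flat torus, the largest
Jacobian determinant of the exponential maps on vectors of length at most $r$
is at least $cr^2$, where $c>0$ depends on the metric. The exponent $2$ is
optimal in every dimension.

Second, if the exponential maps have a common Lipschitz constant, then the
fundamental group contains $\Z^b$ with finite index for some $b\le n$, and
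$b=n$ only for flat manifolds. These conclusions are classical under
nonnegative Ricci curvature. Here, no sign condition on the curvature is used.
\end{abstract}

\section{Introduction}
Let $\M$ be a complete Riemannian manifold and let $q\in\M$. Suppose that an
interpolation scheme, or any other computation in $T_q\M$, returns
$\tilde\Delta$ instead of the exact vector $\Delta$. The error that matters is
the distance between $\Exp_q(\tilde\Delta)$ and $\Exp_q(\Delta)$.
Zimmermann \cite[\S3]{Z} analyzed this error for short vectors within the
injectivity radius. To leading order, its angular part is multiplied by
$1-\frac K6\|\Delta\|^2$, where $K$ is the sectional curvature of the plane
spanned by the two vectors. Thus, positive curvature damps errors and negative
curvature amplifies them.

Tangent vectors need not be short. They become long when widely spread data on
a noncompact manifold, or a curve that winds around a compact one, are
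represented in one tangent space. The global error propagation problem is:
\begin{quote}
On which manifolds is there a constant $L$ such that
\begin{equation}\label{eq:problem}
 \dist\bigl(\Exp_q(\Delta),\Exp_q(\tilde\Delta)\bigr)\le L\|\Delta-\tilde\Delta\|
\end{equation}
for all $q\in\M$ and all $\Delta,\tilde\Delta\in T_q\M$? If there is none, how
fast must the amplification grow with the length of the vectors?
\end{quote}
We measure the amplification of lengths and of volumes by
\begin{align*}
 \Lambda(r)&=\sup\bigl\{\|d(\Exp_q)_\Delta\| \;:\; q\in\M,\ \|\Delta\|\le r\bigr\},\\
 V(r)&=\sup\bigl\{|\det d(\Exp_q)_\Delta| \;:\; q\in\M,\ \|\Delta\|\le r,\
 \Delta\text{ minimal}\bigr\}.
\end{align*}
Here, $\Delta$ is called \emph{minimal} if the geodesic $\Exp_q(t\Delta)$,
$0\le t\le1$, lifts to a shortest curve in the universal cover. The number
$\Lambda(r)$ is the best constant in \eqref{eq:problem} for vectors of length
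at most $r$. By the Gauss lemma,
\begin{equation}\label{eq:VL}
 1\le V(r)\le\Lambda(r)^{n-1},\qquad n=\dim\M .
\end{equation}

\subsection{Original contributions}
Let $\M$ be closed and connected, with $n\ge2$. Constants may depend on the
metric.

(1) We solve the existence question in \eqref{eq:problem} for aspherical
manifolds, i.e., those with contractible universal cover. A constant $L$ exists
if and only if the metric is flat. The result is quantitative:
\begin{enumerate}[(i)]
\item Every non-flat metric on the $n$-torus satisfies
\[
 V(r)\ge c\,r^2,\qquad \Lambda(r)\ge c\,r^{2/(n-1)}
\]
for some $c>0$ and all $r$ (Theorem~\ref{thm:gap}).
\item The exponent for $V$ is optimal in every dimension. The exponent for
$\Lambda$ is optimal for $n=2$ (Theorem~\ref{thm:sharp}).
\item The same bounds hold on every non-flat aspherical manifold, except
possibly when $\pi_1(\M)$ has polynomial growth of degree exactly $n+1$. In
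that case we prove $V(r)\ge cr$ (Theorem~\ref{thm:asph}).
\end{enumerate}

(2) Without assuming asphericity, we show that \eqref{eq:problem} forces
$\pi_1(\M)$ to contain $\Z^b$, $b\le n$, with finite index, where $b=n$ only in
the flat case (Theorem~\ref{thm:group}). Consequently, a closed orientable
manifold of dimension two or three has a metric satisfying \eqref{eq:problem}
if and only if it has a metric of nonnegative sectional curvature. In these
dimensions, this is a global converse to the principle of \cite{Z}.

The results cannot be reduced to curvature comparison. Property
\eqref{eq:problem} holds for some metrics of negative scalar curvature and
fails for some metrics of positive sectional curvature, see
Section~\ref{sec:stiefel}.

\subsection{Related work}
Jacobsson, Vandebril, Van der Veken and Vannieuwenhoven \cite{JVVV} give
non-asymptotic error bounds in a convex normal chart under a lower curvature
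bound. Jensen and Zimmermann \cite{JZ1,JZ2} bound the condition numbers of
other coordinates on Grassmann and Stiefel manifolds. These works provide upper
bounds for errors. Our question is what such a bound forces when it holds at
all scales.

If $L=1$, then the sectional curvature is nonnegative, and our qualitative
conclusions follow from the theorems of Bochner \cite{Bo} and Cheeger and
Gromoll \cite{CG}. For arbitrary $L$, Milnor's volume argument \cite{Mi} and
Gromov's theorem \cite{Gr} show that $\pi_1(\M)$ is virtually nilpotent. Further
relations between the growth of Jacobi fields and topology go back to Berger
and Bott \cite{BB}; see \cite{FLS} for polynomial growth rates. Lower bounds
that depend only on the topology cannot distinguish a flat torus from a
non-flat one.

The closest rigidity results are the following. Tori without conjugate points
are flat, by Hopf \cite{Ho} for $n=2$ and by Burago and Ivanov \cite{BI} in
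general. That hypothesis prevents $d\Exp$ from degenerating, whereas ours
bounds it from above and a priori permits conjugate points. Bernard and
Labrousse \cite{BL} characterize flat two-dimensional tori by the polynomial
entropy of their geodesic flows.

Several ingredients of our proof are known. Calibrations, and the principle
that almost calibrated curves spend little time away from the calibrated set,
come from Aubry--Mather and weak KAM theory \cite{Ba,FS}. Integration of the
Berger--Kazdan inequality \cite{BK} against the Liouville measure is a
technique of Berger and Croke \cite{Cr}. The last step of
Proposition~\ref{prop:flat} is the ellipsoid argument of \cite{BI}. The main
new step is Proposition~\ref{prop:quad}, which turns a single uncalibrated
point into quadratic growth of the Jacobian.

\subsection{Organization}
Section~\ref{sec:basic} collects elementary facts on $\Lambda$ and $V$.
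Section~\ref{sec:gap} proves the quadratic lower bound, and
Section~\ref{sec:group} treats general fundamental groups.
Section~\ref{sec:examples} contains examples, including those that show
optimality. Section~\ref{sec:concl} lists what remains open. The main quoted
theorems are stated in Appendix~\ref{app}.

\subsection{Notational specifics}
Manifolds are smooth, connected, complete and of dimension $n\ge2$.
\emph{Closed} means compact without boundary. The universal cover is $\Mt$, and
$b_1(\M)$ is the first Betti number. For $v$ in the unit tangent bundle $S\M$,
the geodesic with initial velocity $v$ is $\gamma_v$. The geodesic flow
$\phi_t(v)=\dot\gamma_v(t)$ preserves the Liouville measure $dv$. For
$v\in S_q\M$, the volume density in polar coordinates is
\[
 j(v,t)=t^{n-1}\,|\det d(\Exp_q)_{tv}| .
\]
A continuous $1$-form is called closed if it is locally the differential of a
$C^1$ function. We write $A\lesssim B$ for $A\le CB$ with a constant $C$, and
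$A\asymp B$ if also $B\lesssim A$.

\section{Error propagation and curvature}\label{sec:basic}
The Jacobi field along $\gamma_v$ with $J(0)=0$ and $J'(0)=w$ is
\begin{equation}\label{eq:jacobi}
 J(t)=t\,d(\Exp_q)_{tv}(w),
\end{equation}
see \cite[Ch.~5]{dC}. This has the following standard consequences.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item $\Lambda$ and $V$ do not change under Riemannian coverings. Balls of
radius $r$ in $\Mt$ have volume $\lesssim r^nV(r)$.
\item If $\Lambda\equiv1$, the sectional curvature is nonnegative. Moreover,
$V\equiv1$ if and only if the Ricci curvature is nonnegative.
\item Locally symmetric spaces of nonnegative sectional curvature have
$\Lambda\equiv1$. Passing to the base of a Riemannian submersion does not
increase $\Lambda$.
\item If $\M$ is closed, then all Jacobi fields along unit-speed geodesics
satisfy
\[
 \|J(T)\|\lesssim(1+T)\,\Lambda(1+T)\,\bigl(\|J(0)\|+\|J'(0)\|\bigr),\qquad T\ge0 .
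\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A covering is a local isometry. The volume bound follows by integrating $j$
up to the cut locus of $\Mt$.

(ii) The Taylor expansion of \eqref{eq:jacobi} at $t=0$ gives the curvature
signs. The remaining implication is Bishop's inequality.

(iii) On a locally symmetric space, the Jacobi equation has constant
coefficients in a parallel frame. Under nonnegative curvature, the singular
values of $d\Exp_q$ are therefore $1$ or of the form $|\sin s|/s$. For a
Riemannian submersion $\pi$, the map $\Exp_{\pi(q)}$ is the composition of the
horizontal lift, $\Exp_q$ and $\pi$.

(iv) Fix $\delta\in(0,1)$ below the injectivity radius. Write $J=J_1+J_2$ with
Jacobi fields satisfying $J_1(-\delta)=0$ and $J_2(0)=0$. By compactness,
$\|J_1'(-\delta)\|+\|J_2'(0)\|\lesssim\|J(0)\|+\|J'(0)\|$. Apply
\eqref{eq:jacobi} to both summands.
\end{proof}

\section{A quadratic gap for the amplification of volumes}\label{sec:gap}
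In this section, $\M$ is closed. Until the statement of Theorem~\ref{thm:gap},
we assume $b:=b_1(\M)\ge1$.

\subsection{Calibrations and the excess of a geodesic}
Let $\Mh\to\M$ be the covering with deck group
$H_1(\M;\Z)/\text{torsion}\cong\Z^b$. We write the action as
$x\mapsto k\cdot x$. Let $\st{\cdot}$ be the stable norm on $\R^b$, see
\eqref{eq:burago}, and let $\|\cdot\|_*$ be the dual norm on
$H^1(\M;\R)=(\R^b)^*$.

Let $\|\alpha\|_*=1$. A \emph{calibration} for $\alpha$ is a $1$-Lipschitz
function $u:\Mh\to\R$ with
\[
 u(k\cdot x)=u(x)+\alpha(k),\qquad k\in\Z^b .
\]
Calibrations exist. Indeed, fix $o\in\Mh$. Since
$\alpha(k)\ge-\st k\ge-\dist(o,k\cdot o)$, the function
$u(x)=\inf_k\bigl(\dist(x,k\cdot o)+\alpha(k)\bigr)$ is finite, and it has both
properties.

Given a calibration $u$, define the \emph{excess} of $\gamma_v$ on $[s,t]$ by
\[
 e(v;s,t)=(t-s)-u(\hat\gamma_v(t))+u(\hat\gamma_v(s)),
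\]
where $\hat\gamma_v$ is any lift to $\Mh$. The excess is independent of the
lift, continuous, nonnegative and additive over adjacent intervals. A segment
of excess zero is a shortest curve in $\Mh$.

We say that $u$ \emph{misses} $p\in\M$ if $e(v;-1,1)>0$ for every
$v\in S_p\M$. Since unit spheres are compact, the missed points form an open
set. We now distinguish whether some calibration misses a point or none does.

\subsection{The case of a missed point}
Suppose that a calibration $u$ for $\alpha$ misses $p$. Let $U$ be a ball
around $p$ of radius less than the injectivity radius, so small that for some
$\kappa>0$
\begin{equation}\label{eq:kappa}
 e(v;-1,1)\ge\kappa\qquad\text{for all unit vectors $v$ based in }U .
\end{equation}
We will show that a geodesic of bounded excess spends only a bounded time in
$U$, while a fixed fraction of all pairs of points joined by such geodesics
have both ends in $U$. For segments of length about $T$, this discrepancy
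contributes a factor $T$ to the Jacobian at each end.

\begin{lemma}\label{lem:visits}
Let $E>0$ and $w\in S\M$. Each of the sets
\begin{align*}
 Z^+(w)&=\{s\ge0:\ \gamma_w(s)\in U,\ e(w;0,s)\le E\},\\
 Z^-(w)&=\{s\ge0:\ \gamma_w(-s)\in U,\ e(w;-s,0)\le E\}
\end{align*}
has Lebesgue measure at most $\tau:=4(2+E/\kappa)$.
\end{lemma}

\begin{proof}
Let $s_1<\dots<s_N$ be points of $Z^+(w)$ with gaps at least $2$. The intervals
$[s_i-1,s_i+1]$, $1<i<N$, lie in $[0,s_N]$ and have disjoint interiors. By
\eqref{eq:kappa}, $(N-2)\kappa\le E$. For a maximal family of such points, the
intervals $(s_i-2,s_i+2)$ cover $Z^+(w)$. The argument for $Z^-(w)$ is the same.
\end{proof}

Let $t_c(v)\in(0,\infty]$ be the cut time of $\hat\gamma_v$ in $\Mh$. For
$E,T>0$, put
\begin{align*}
 \mathcal A_T&=\{(v,t)\in S\M\times(0,T]:\ t<t_c(v),\ e(v;0,t)\le E\},\\
 \mathcal B_T&=\{(v,t)\in\mathcal A_T:\ t\ge T/4,\ \gamma_v(0)\in U,\ \gamma_v(t)\in U\}.
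\end{align*}

\begin{lemma}\label{lem:count}
There are $E,\mu>0$ such that, for all sufficiently large $T$,
\[
 \int_{\mathcal B_T}j\,dt\,dv\ \ge\ \mu\int_{\mathcal A_T}j\,dt\,dv\ >\ 0 .
\]
\end{lemma}

\begin{proof}
Let $o\in\Mh$ be a lift of $p$ and let $\hat U$ be the lift of $U$ centered at
$o$. Choose a bounded measurable fundamental domain $F\supset\hat U$ for
$\Z^b$. Write
\[
 e(x,y)=\dist(x,y)-u(y)+u(x),\qquad \varepsilon(z)=\st z-\alpha(z)
\]
for $x,y\in\Mh$ and $z\in\R^b$. Cut loci have measure zero. Hence, by polar
coordinates, $\int_{\mathcal A_T}j$ is the volume of the set of pairs
$(x,y)\in F\times\Mh$ with $\dist(x,y)\le T$ and $e(x,y)\le E$. Likewise,
$\int_{\mathcal B_T}j$ is the volume of the subset on which $x\in\hat U$,
$y\in\Z^b\cdot\hat U$ and $\dist(x,y)\ge T/4$.

By Burago's theorem \eqref{eq:burago} and the boundedness of $F$, there is
$C_1>0$ with
\begin{equation}\label{eq:compare}
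 \bigl|\dist(x,y)-\st z\bigr|\le C_1,\qquad |e(x,y)-\varepsilon(z)|\le C_1
\end{equation}
whenever $k\in\Z^b$, $x\in F$, $y\in k\cdot F$ and $z\in k+[0,1)^b$. Set
$E=2C_1$, let $T\ge8C_1$, and consider
\[
 K_T=\{z\in\R^b:\ \st z\le T/8,\ \varepsilon(z)\le C_1\}.
\]
This set has finite positive Lebesgue measure $|K_T|$. The function
$\varepsilon$ is subadditive and positively homogeneous.

If a pair in $F\times(k\cdot F)$ contributes to $\int_{\mathcal A_T}j$, then
\eqref{eq:compare} gives $k+[0,1)^b\subset16K_T$. Therefore
\[
 \int_{\mathcal A_T}j\,dt\,dv\le16^b\,|K_T|\,\vol(\M)^2 .
\]
Next, choose $h\in\R^b$ with $\alpha(h)=\st h=1$, so that $\varepsilon(h)=0$.
Every $z\in K_T+\frac T2h$ satisfies $3T/8\le\st z\le5T/8$ and
$\varepsilon(z)\le C_1$. At least $|K_T|$ cubes $k+[0,1)^b$ meet this translate
of $K_T$. For each such $k$, \eqref{eq:compare} shows that all pairs in
$\hat U\times(k\cdot\hat U)$ satisfy $T/4\le\dist(x,y)\le T$ and $e(x,y)\le E$.
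Thus
\[
 \int_{\mathcal B_T}j\,dt\,dv\ge|K_T|\,\vol(U)^2>0 .
\]
The claim follows with $\mu=16^{-b}\vol(U)^2/\vol(\M)^2$.
\end{proof}

\begin{proposition}\label{prop:quad}
Suppose that a calibration misses $p$, and let $W$ be a neighborhood of $p$.
There is $c>0$ such that, for every sufficiently large $T$, some minimal vector
$\Delta\in T_q\M$ with $q\in W$ and $\|\Delta\|\le T$ satisfies
$|\det d(\Exp_q)_\Delta|\ge cT^2$.
\end{proposition}

\begin{proof}
Take $U\subset W$, take $E,\mu$ from Lemma~\ref{lem:count}, and take $\tau$
from Lemma~\ref{lem:visits}. Let $D_T$ be the supremum of
$j(v,\ell)/\ell^{n-1}$ over $(v,\ell)\in\mathcal B_T$. The corresponding vectors
$\ell v$ are minimal, because shortest curves in $\Mh$ lift to shortest curves
in $\Mt$. It suffices to prove $D_T\gtrsim T^2$.

The $d\ell\,dv$-measure $|\mathcal B_T|$ is finite and positive. We integrate
$j$ over all subsegments of the segments in $\mathcal B_T$:
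\[
 I=\int_{\mathcal B_T}\int_0^\ell\int_0^{\ell-s}j(\phi_sv,t)\,dt\,ds\;d\ell\,dv .
\]
The Berger--Kazdan inequality \eqref{eq:BK} gives
\begin{equation}\label{eq:Ilow}
 I\ge c_n\,(T/4)^{n+1}\,|\mathcal B_T| .
\end{equation}

For an upper bound, substitute $w=\phi_sv$ and $s'=\ell-s$. By the invariance
of the Liouville measure, the map $(v,\ell,s,t)\mapsto(w,s',s,t)$ preserves
measure. On the domain of integration, we have $(w,t)\in\mathcal A_T$, since a
subsegment has no larger excess and also ends before its cut time. Moreover,
$s\in Z^-(w)$ and $s'\in Z^+(w)$, since the full segment has both ends in $U$
and excess at most $E$. Lemmas~\ref{lem:visits} and~\ref{lem:count} yield
\begin{equation}\label{eq:Iup}
 I\le\tau^2\int_{\mathcal A_T}j\,dt\,dw
  \le\frac{\tau^2}{\mu}\int_{\mathcal B_T}j\,d\ell\,dv
  \le\frac{\tau^2}{\mu}\,T^{n-1}D_T\,|\mathcal B_T| .
\end{equation}
Comparing \eqref{eq:Ilow} with \eqref{eq:Iup}, we obtain
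$D_T\ge c_n4^{-n-1}\mu\tau^{-2}\,T^2$.
\end{proof}

\subsection{The case without missed points}

\begin{proposition}\label{prop:flat}
Suppose that no calibration misses a point. Then every class in $H^1(\M;\R)$ is
represented by a continuous closed $1$-form of constant length. Moreover,
$b\le n$, and if $b=n$, then $\M$ is a flat torus.
\end{proposition}

\begin{proof}
\emph{Step 1: Calibrations are $C^1$.} Let $u$ be a calibration and
$x\in\Mh$. By assumption, there is a unit-speed geodesic $\gamma$ with
$\gamma(0)=x$ and excess zero on $[-1,1]$. For small $\delta>0$ and all $y$,
\[
 u(\gamma(\delta))-\dist(y,\gamma(\delta))\le u(y)\le
 u(\gamma(-\delta))+\dist(y,\gamma(-\delta)),
\]
with equality at $y=x$. Both bounds are smooth near $x$ and have gradient
$\dot\gamma(0)$ at $x$. So $u$ is differentiable at $x$, with
$\nabla u(x)=\dot\gamma(0)$. The graph of $\nabla u$ is therefore the closed set
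of unit vectors with excess zero on $[-1,1]$. Hence $\nabla u$ is continuous.

The same argument gives $\nabla u=\dot\gamma$ at every interior point of a
segment of excess zero. Moving along $\gamma$ in steps of length $1/2$, we find
that $\gamma$ has excess zero on every interval. Thus, the geodesic with initial
velocity $\nabla u(x)$ is a \emph{line}: each of its segments is shortest in
$\Mh$. The form $du$ descends to a continuous closed form of length one on $\M$
that represents $\alpha$. Scaling gives the first assertion.

\emph{Step 2: Dependence on the class.} If $u_1,u_2$ are calibrations for
$\alpha$, then so is $(u_1+u_2)/2$. All three gradients have length one, so
$\nabla u_1=\nabla u_2$. For each $x\in\Mh$, we obtain a well-defined map
\[
 \Phi_x:\{\|\alpha\|_*=1\}\to S_x\Mh,\qquad\alpha\mapsto\nabla u(x).
\]
It is odd, because $-u$ is a calibration for $-\alpha$.

To see that it is continuous, let $\alpha_i\to\alpha$ and choose calibrations
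$u_i$ with $u_i(x)=0$. Every subsequence has a further subsequence along which
$u_i$ converges locally uniformly to a calibration $u$ for $\alpha$ and
$\nabla u_i(x)$ converges to a unit vector $v$. The excess of $v$ on $[-1,1]$
with respect to $u$ is zero. By Step~1, $v=\Phi_x(\alpha)$.

\emph{Step 3: The Borsuk--Ulam theorem.} A continuous odd map
$S^{b-1}\to S^{n-1}$ exists only if $b\le n$. Let $b=n$ from now on. If $\Phi_x$
omitted a vector $v$, it would also omit $-v$. Projecting onto $v^\perp$ and
normalizing would then give a continuous odd map $S^{n-1}\to S^{n-2}$, which is
impossible. So every $\Phi_x$ is onto, and every geodesic of $\Mh$ is a line.

\emph{Step 4: The argument of Burago and Ivanov.} Take $\alpha_i,\lambda_i$
from John's theorem \eqref{eq:john} for the stable norm. Let $u_i$ be a
calibration for $\alpha_i$ and regard $\eta_i=du_i$ as a function on $S\M$.
Since $\eta_i$ has length one, $\|\eta_i\|_{L^2}^2=1/n$ for the normalized
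Liouville measure.

Fix a bounded fundamental domain $F$. For $v\in S\M$, choose the lift with
$\hat\gamma_v(0)\in F$ and let $\hat\gamma_v(T)\in k\cdot F$. Since
$\hat\gamma_v$ is a line, we have, uniformly in $v$,
\[
 \st k=T+O(1),\qquad\alpha_i(k)=\int_0^T\eta_i(\phi_tv)\,dt+O(1).
\]
Now \eqref{eq:john} gives
\[
 \sum_i\lambda_i\Bigl(\frac1T\int_0^T\eta_i(\phi_tv)\,dt\Bigr)^2\ge1-O(1/T).
\]
By the mean ergodic theorem, the time averages converge in $L^2$ to the
orthogonal projections $\bar\eta_i$ of $\eta_i$ onto the flow-invariant
functions. Hence
\[
 1\le\sum_i\lambda_i\|\bar\eta_i\|_{L^2}^2\le\sum_i\lambda_i\|\eta_i\|_{L^2}^2=1 .
\]
It follows that $\eta_i=\bar\eta_i$ almost everywhere. By continuity, $\eta_i$
is constant on every orbit of the flow.

Consequently, $u_i\circ\Exp_x$ is an affine function for every $x$. So $u_i$ is
smooth with vanishing Hessian, and $\eta_i$ is parallel. The classes $\alpha_i$
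span $H^1(\M;\R)$, and linearly independent parallel forms are independent at
every point. Thus, the closed manifold $\M$ has a parallel coframe and is a flat
torus.
\end{proof}

Propositions~\ref{prop:quad} and~\ref{prop:flat} together prove the following
theorem. Its assertions (i)--(iii) are trivial if $b_1(\M)=0$, and its last
sentence uses \eqref{eq:VL}.

\begin{theorem}\label{thm:gap}
Let $\M$ be a closed Riemannian manifold of dimension $n\ge2$. If
$\liminf_{r\to\infty}V(r)/r^2=0$, then
\begin{enumerate}[(i)]
\item every class in $H^1(\M;\R)$ is represented by a continuous closed
$1$-form of constant length,
\item $b_1(\M)\le n$,
\item $b_1(\M)=n$ only if $\M$ is a flat torus.
\end{enumerate}
In particular, if $b_1(\M)\ge n$ and $\M$ is not a flat torus, there is $c>0$
with $V(r)\ge cr^2$ and $\Lambda(r)\ge cr^{2/(n-1)}$ for all $r>0$.
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:basic}(ii), assertions (ii) and (iii) for $V\equiv1$ are
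Bochner's theorem on the first Betti number. Theorem~\ref{thm:gap} shows that
they persist when the constant $1$ in Bishop's inequality is replaced by any
function that is $o(r^2)$.
\end{remark}

\section{General fundamental groups}\label{sec:group}

\subsection{Aspherical manifolds}

\begin{theorem}\label{thm:asph}
Let $\M$ be a closed aspherical Riemannian manifold of dimension $n\ge2$.
\begin{enumerate}[(i)]
\item If $\M$ is not flat, then $V(r)\ge cr$ for some $c>0$ and all $r>0$. If,
in addition, $\pi_1(\M)$ does not have polynomial growth of degree exactly
$n+1$, then $V(r)\ge cr^2$.
\item $\M$ is flat if and only if $\Exp_q:T_q\M\to\M$ is Lipschitz for every
$q\in\M$. The Lipschitz constant is allowed to depend on $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume $\liminf V(r)/r^2=0$. By Lemma~\ref{lem:basic}(i), balls in
$\Mt$ have volume $o(r^{n+2})$ along a sequence of radii tending to infinity.
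By Appendix~\ref{app}(4), a finite cover $\M'$ has a torsion-free nilpotent
fundamental group $\Gamma$, and its growth degree satisfies $Q\le n+1$.

The group $\Gamma$ is a cocompact lattice in a simply connected nilpotent Lie
group $G$. The closed aspherical manifolds $\M'$ and $G/\Gamma$ are homotopy
equivalent, so $\dim G=n$. Hence $Q\ge n$. If $Q=n$, then $\Gamma\cong\Z^n$, and
Theorem~\ref{thm:gap} shows that $\M'$ is flat, contrary to the assumption. So
$Q=n+1$, and Lemma~\ref{lem:basic}(i) gives $V(r)\gtrsim r$.

(ii) Flat manifolds have $\Lambda\equiv1$. Conversely, suppose that every
$\Exp_q$ is Lipschitz. Then balls around a fixed point of $\Mt$ have volume
$O(r^n)$. As in (i), a finite cover $\M'$ has fundamental group $\Z^n$.

Assume that a calibration for $\M'$ misses a point. The nonempty open set of
missed points is covered by the closed sets
$\{q:\Exp_q\text{ is $m$-Lipschitz}\}$, $m=1,2,\dots$ By Baire's theorem, it has
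a nonempty open subset $W$ on which the exponential maps have a common
Lipschitz constant. This contradicts Proposition~\ref{prop:quad}. Hence
Proposition~\ref{prop:flat} applies, and $\M'$ is flat.
\end{proof}

The fundamental group of a closed aspherical surface grows quadratically or
exponentially. So on every closed surface other than the sphere and the
projective plane, either $\Lambda\equiv1$ or $\Lambda(r)\ge cr^2$.

\subsection{Manifolds with bounded error amplification}
If $\M$ is not aspherical, volume growth does not exclude nonabelian nilpotent
fundamental groups. We exclude them by showing that bounded amplification makes
all long geodesics uniformly straight in homology.

\begin{theorem}\label{thm:group}
Let $\M$ be a closed Riemannian manifold of dimension $n\ge2$ that satisfies
\eqref{eq:problem} for some $L$. Then $\pi_1(\M)$ has a subgroup of finite index
isomorphic to $\Z^b$, with $0\le b\le n$. Moreover, $b=n$ if and only if $\M$ is
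flat.
\end{theorem}

\begin{proof}
By \eqref{eq:VL}, Lemma~\ref{lem:basic}(i) and Appendix~\ref{app}(4), we may pass
to a finite cover and assume that $\Gamma=\pi_1(\M)$ is torsion-free and
nilpotent. It suffices to show that $\Gamma$ is abelian. The other assertions
then follow from Theorem~\ref{thm:gap} and Bieberbach's theorem.

Suppose that $\Gamma$ is not abelian. It is a lattice in a simply connected
nilpotent Lie group with nonabelian Lie algebra $\mathfrak g$. Divide
$\mathfrak g$ by a hyperplane of $[\mathfrak g,\mathfrak g]$ that contains
$[\mathfrak g,[\mathfrak g,\mathfrak g]]$. This gives a homomorphism
$g\mapsto(x(g),z(g))$ from $\Gamma$ to $\R^d\times\R$ with the group law
\begin{equation}\label{eq:law}
 (x,z)(x',z')=\bigl(x+x',\,z+z'+\omega(x,x')\bigr).
\end{equation}
Here, $\omega\ne0$ is a skew-symmetric bilinear form and $x(\Gamma)$ spans
$\R^d$. Choose $g,h\in\Gamma$ with $z_0=\omega(x(g),x(h))\ne0$. The commutators
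$g_m=g^mh^mg^{-m}h^{-m}$ satisfy
\begin{equation}\label{eq:comm}
 x(g_m)=0,\qquad z(g_m)=2m^2z_0 .
\end{equation}
Fix $o\in\Mt$ and put $T_m=\dist(o,g_m\cdot o)$. Then $T_m\lesssim m$. Also
$T_m\to\infty$, since the $g_m$ are distinct.

Integrating closed $1$-forms, choose a smooth map $a:\Mt\to\R^d$ with
$a(f\cdot y)=a(y)+x(f)$ for all $f\in\Gamma$. Its differential descends to $\M$
and is bounded. For $v\in S\M$ and any lift $\tilde\gamma_v$, put
\[
 \rho_T(v)=\frac{a(\tilde\gamma_v(T))-a(\tilde\gamma_v(0))}{T}
 =\frac1T\int_0^Tda(\phi_tv)\,dt .
\]
A variation of $v$ with Jacobi field $J$ changes $\rho_T$ at the rate
$\bigl(da(J(T))-da(J(0))\bigr)/T$. Since $\Lambda\le L$,
Lemma~\ref{lem:basic}(iv) shows that the functions $\rho_T$, $T\ge1$, have a
common Lipschitz constant. By Birkhoff's ergodic theorem, they converge on a
dense set as $T\to\infty$. Hence they converge uniformly to a flow-invariant
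function $\rho$.

Let $\epsilon>0$. Choose $\ell\ge1/\epsilon$ such that
$|\rho_T-\rho|\le\epsilon$ for all $T\ge\ell$. For $m$ so large that
$T_m\ge\ell$, consider a shortest geodesic from $o$ to $g_m\cdot o$, with initial
unit vector $v$. By \eqref{eq:comm}, $\rho_{T_m}(v)=0$, so $|\rho|\le\epsilon$
along this geodesic. Divide it into $N\le T_m/\ell$ pieces with lengths in
$[\ell,2\ell]$. The values of $a$ at the two ends of a piece differ by at most
$4\epsilon\ell$.

Choose orbit points $f_i\cdot o$ within distance $\operatorname{diam}\M$ of the
division points, with $f_0=1$ and $f_N=g_m$. Then $g_m=s_1\cdots s_N$ for
$s_i=f_{i-1}^{-1}f_i$. Since $\epsilon\ell\ge1$, we have
$|x(s_i)|\le C\epsilon\ell$, with $C$ independent of $\epsilon$ and $m$. The
$s_i$ move $o$ by at most $2\ell+2\operatorname{diam}\M$. They therefore lie in a
finite set, and $|z(s_i)|\le C_\ell$ with $C_\ell$ independent of $m$. By
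\eqref{eq:law} and \eqref{eq:comm},
\[
 2m^2|z_0|\le NC_\ell+\|\omega\|\,(NC\epsilon\ell)^2
 \le\frac{C_\ell}{\ell}\,T_m+\|\omega\|\,C^2\epsilon^2\,T_m^2 .
\]
Divide by $m^2$, let $m\to\infty$, and then let $\epsilon\to0$. This gives
$z_0=0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:low}
For a closed orientable manifold of dimension two or three, the following are
equivalent:
\begin{enumerate}[(a)]
\item It has a metric that satisfies \eqref{eq:problem} for some $L$.
\item It has a metric that satisfies \eqref{eq:problem} with $L=1$.
\item It has a metric of nonnegative sectional curvature.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (b) implies (a), and it implies (c) by Lemma~\ref{lem:basic}(ii). Under
(a) or (c), the fundamental group is virtually abelian, by
Theorem~\ref{thm:group} or by \cite{CG}. By the classification of surfaces and
the geometrization theorem, see \cite[Ch.~1]{AFW}, the manifold then has a metric
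locally isometric to $S^2$, $\R^2$, $S^3$, $S^2\times\R$ or $\R^3$.
Lemma~\ref{lem:basic}(iii) gives (b).
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Stiefel manifolds and the sign of the curvature}\label{sec:stiefel}
Let $St(N,p)=\{Y\in\R^{N\times p}:Y^TY=I_p\}$ with $p<N$. Write tangent vectors
as $\Delta=YA+Y_\perp B$, where $A$ is skew-symmetric and $(Y,Y_\perp)$ is
orthogonal. For $\beta>0$, the metric
$\|\Delta\|^2=\beta\|A\|_F^2+\|B\|_F^2$ has the exponential map
\[
 \Exp_Y(\Delta)=(Y,Y_\perp)\,
 \exp\begin{pmatrix}2\beta A&-B^T\\B&0\end{pmatrix}
 \begin{pmatrix}I_p\\0\end{pmatrix}\exp\bigl((1-2\beta)A\bigr),
\]
see \cite{HMS} and \cite[(2.2)]{JZ2}. On skew-symmetric matrices, the matrix
exponential is $1$-Lipschitz in the Frobenius norm. Hence $\Lambda$ is bounded in
terms of $\beta$ alone. For the canonical metric, $\beta=1/2$, we even have
$\Lambda\equiv1$ by Lemma~\ref{lem:basic}(iii), since this metric is a Riemannian
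quotient of a bi-invariant metric on $SO(N)$.

The manifold $St(3,2)$ is a circle bundle over the unit sphere with fibers of
length $2\pi\sqrt{2\beta}$, and its scalar curvature is $2-\beta$. For $\beta>2$,
this manifold and its products with flat tori satisfy \eqref{eq:problem} despite
their negative scalar curvature.

In the other direction, an ellipsoid with three distinct axes has positive
curvature and a hyperbolic closed geodesic \cite[\S3.5]{Kl}. By
Lemma~\ref{lem:basic}(iv), its amplification $\Lambda$ grows exponentially.

\subsection{Non-flat tori with almost quadratic amplification}

\begin{theorem}\label{thm:sharp}
For every $n\ge2$ and $\epsilon>0$, there is a smooth non-flat metric on the
$n$-torus with $\Lambda(r)\lesssim r^{2+\epsilon}$ and
$V(r)\lesssim r^{2+\epsilon}$ for $r\ge1$. The bound for the Jacobian holds for
non-minimal vectors as well.
\end{theorem}

\begin{proof}
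On a product with a flat torus, $d\Exp$ only gains an isometric block. On a
surface, the Jacobian is at most $\Lambda$. So it suffices to bound $\Lambda$ for
$n=2$.

Choose an integer $m\ge2$ such that $\nu=m/(m-1)$ satisfies $2\nu\le2+\epsilon$.
Let $f$ be smooth, positive, even and $2$-periodic, with
\[
 f(x)^2=1+x^{2m}\ \text{ on }[0,\tfrac12],\qquad f'>0\ \text{ on }(0,1),\qquad f''(1)<0 .
\]
Equip $(\R/2\Z)\times(\R/\Z)$ with the metric $dx^2+f(x)^2dy^2$. Its curvature
$K=-f''/f$ is not identically zero. Along a unit-speed geodesic, let $J$ solve
$\ddot J+KJ=0$ with $J(0)=0$ and $\dot J(0)=1$. By \eqref{eq:jacobi}, we must
show
\begin{equation}\label{eq:goal}
 |J(T)|\lesssim T^{1+2\nu},\qquad T\ge1 .
\end{equation}
Here and below, implied constants depend only on $f$. We will use the following
consequence of Gronwall's inequality:
\begin{quote}
$(*)$ On an interval of length $\lesssim\sigma$ on which
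$|K|\lesssim\sigma^{-2}$, the quantity $|J|+\sigma|\dot J|$ changes by at most a
bounded factor.
\end{quote}

\emph{Reduction to two periods.} Along the geodesic, $a=f^2\dot y$ is constant.
Put $E=1-a^2$ and $S=f\dot x$. The geodesic equations give
\[
 S^2=f^2-1+E,\qquad\dot S=f'(x),\qquad\ddot S+KS=0 .
\]
By continuity, we may exclude the nowhere dense set of initial conditions with
$E=0$ or $E=1-f(1)^2$. If $E>0$, then $x$ is monotone; let $P$ be the time in
which it changes by $2$. If $E<0$, then $x$ oscillates symmetrically about $1$
modulo $2$; let $P$ be the time between consecutive turning points. In both
cases, $K$ is $P$-periodic along the geodesic, and $S(t+P)=\chi S(t)$ with
$\chi=\operatorname{sign}E$. Also $P\gtrsim1$: this is clear for $E>0$, and it
follows from Sturm comparison for $E<0$.

The solution $\chi J(t+P)-J(t)$ has zero Wronskian with $S$, so it is a multiple
of $S$. Iterating gives
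\[
 \chi^iJ(t+iP)=J(t)+i\,\bigl(\chi J(t+P)-J(t)\bigr),\qquad i=0,1,2,\dots
\]
If \eqref{eq:goal} holds for $T\le2P$, then for $T>2P$ we obtain
$|J(T)|\lesssim(T/P)P^{1+2\nu}\le T^{1+2\nu}$. We may therefore assume
$1\le T\le2P$.

For $|E|\ge4^{-2m}$, the period $P$ is bounded. Indeed, it depends continuously
on $E$, and it has a finite limit as $E\downarrow1-f(1)^2$ because $f''(1)<0$. In
this range, $(*)$ proves the claim. It remains to treat the case
$\xi_0:=|E|^{1/(2m)}<1/4$.

\emph{A local time scale.} Let $\xi(t)\in[0,1]$ be the distance from $x(t)$ to
$2\Z$, and put
\[
 \theta=\max(\xi,\xi_0)^{1-m}\ge1 .
\]
We have $f^2-1\asymp\xi^{2m}$, $|f'|\lesssim\xi^{2m-1}$ and
$|f''|\lesssim\xi^{2m-2}$. In particular, $|\dot x|\lesssim\xi^m$ where
$\xi\ge\xi_0$. It follows that
\[
 |\dot\theta|\lesssim1\ \text{ a.e.},\qquad|K|\lesssim\theta^{-2},\qquad
 |\dot S|\lesssim\theta^{-\nu-1}.
\]
If $\theta\ge T$ throughout $[0,T]$, then $(*)$ gives $|J(T)|\lesssim T$.
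Otherwise, $\theta\lesssim T$ throughout $[0,T]$, which we now assume. Consider
\[
 H=\theta^\nu\bigl(|J|+\theta|\dot J|\bigr),\qquad H(0)\lesssim T^{1+\nu}.
\]
Since $T\le2P$, the interval $[0,T]$ splits into at most six intervals, on each
of which either $\xi\le2\xi_0$ or $\xi\ge2\xi_0$.

On an interval with $\xi\le2\xi_0$, we have $\theta\asymp\xi_0^{1-m}$ and
$S^2=\xi^{2m}\pm\xi_0^{2m}$. Substituting $\xi=\xi_0s$ in $\int f\,d\xi/|S|$
shows that the interval has length $\lesssim\xi_0^{1-m}$. By $(*)$, $H$ changes
by at most a bounded factor.

On an interval with $\xi\ge2\xi_0$, we have $|S|\asymp\xi^m=\theta^{-\nu}$. The
Wronskian $w=S\dot J-\dot SJ=S(0)$ satisfies $|w|\lesssim1$. For $R=J/S$, we have
$\dot R=w/S^2$ and $\dot J=R\dot S+w/S$. Hence
\[
 |\dot R|\lesssim T^{2\nu},\qquad|R|\lesssim H\lesssim|R|+T^{1+2\nu}.
\]
So on both kinds of interval, $H_{\rm end}\lesssim H_{\rm start}+T^{1+2\nu}$.
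After at most six steps, we obtain $|J(T)|\le H(T)\lesssim T^{1+2\nu}$, which is
\eqref{eq:goal}.
\end{proof}

\subsection{A warped product}
In Theorem~\ref{thm:gap}(i), ``constant length'' cannot be replaced by
``parallel'', even if $V$ is bounded. Equip $S^1\times S^2$ with the metric
$dx^2+f(x)^2g_{S^2}$, where $f>0$ is not constant. The harmonic $1$-forms are the
multiples of $f^{-2}dx$, so no nonzero $1$-form is parallel.

Consider a unit-speed geodesic of length $T$ that is shortest in the universal
cover, and let $a\ge0$ be its angular momentum. It sweeps an angle
$\vartheta=a\int_0^Tf^{-2}dt\le\pi$ along a great circle, so $a=O(1/T)$. For large
$T$, the function $S=(f^2-a^2)^{1/2}$ is thus bounded above and below. The normal
Jacobi equation decouples, and its two solutions with $J(0)=0$ and
$\|J'(0)\|=1$ have, at time $T$, the lengths
\[
 S(0)S(T)\int_0^TS^{-2}dt\qquad\text{and}\qquad
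 f(x(0))\,f(x(T))\,\frac{\sin\vartheta}{a}.
\]
For $a=0$, the second expression is understood as a limit. Both lengths are
$O(T)$, so $V$ is bounded.

\section{Conclusions and final remarks}\label{sec:concl}
For short tangent vectors, error propagation depends continuously on the metric.
An error bound for all tangent vectors is a rigid property on closed aspherical
manifolds, where it holds only for flat metrics. On a torus, any deviation from
flatness, however small or localized, produces at least quadratic growth of the
volume amplification. These are worst-case statements. They concern the largest
amplification among long vectors, and they give no lower bound for the error of a
particular interpolant.

Three questions are not settled here. First, for $n\ge3$ we do not know whether
non-flat tori satisfy $\Lambda(r)\gtrsim r^2$; we have proved the exponent
$2/(n-1)$. Second, we do not know whether the exception for growth degree $n+1$ in
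Theorem~\ref{thm:asph}(i) is necessary. Third, for $0<b<n$ in
Theorem~\ref{thm:group}, we do not know whether $\Mt$ splits isometrically as
$\R^b$ times a compact manifold. The warped product shows that a bound on $V$
alone does not suffice for this. Finally, our theorems place no restriction on
metrics on simply connected closed manifolds.

\appendix
\section{Quoted results}\label{app}
\begin{enumerate}[(1)]
\item \emph{Burago's bounded distance theorem} \cite{Bu}; see \cite{CS} for
general cocompact actions. Let $\Mh$ be a connected Riemannian $\Z^b$-cover of a
closed manifold and let $o\in\Mh$. The limit
$\st k=\lim_{m\to\infty}\dist(o,(mk)\cdot o)/m$ is independent of $o$ and extends
to a norm on $\R^b$. There is a constant $C_0$ with
\begin{equation}\label{eq:burago}
 \st k\le\dist(o,k\cdot o)\le\st k+C_0,\qquad k\in\Z^b .
\end{equation}

\item \emph{The Berger--Kazdan inequality} \cite{BK}; see also \cite{Cr}. There
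is $c_n>0$, depending only on the dimension, with the following property. If
$\gamma_v$ has no point conjugate to $\gamma_v(0)$ on $(0,\ell)$, then
\begin{equation}\label{eq:BK}
 \int_0^\ell\int_0^{\ell-s}j(\phi_sv,t)\,dt\,ds\ge c_n\,\ell^{n+1}.
\end{equation}

\item \emph{John's theorem} \cite{Jo}, applied to the largest ellipsoid in the
unit ball. For every norm $\|\cdot\|$ on $\R^n$, there are finitely many
functionals $\alpha_i$ of dual norm one and weights $\lambda_i>0$ such that
\begin{equation}\label{eq:john}
 \sum_i\lambda_i=n,\qquad\sum_i\lambda_i\,\alpha_i(z)^2\ge\|z\|^2
 \quad\text{for all }z\in\R^n .
\end{equation}

\item \emph{Groups of polynomial growth.} Let $\M$ be closed. The volumes of
balls in $\Mt$ have the same growth type as $\pi_1(\M)$ \cite{Mi}. If they are
polynomially bounded along a sequence of radii tending to infinity, then
$\pi_1(\M)$ has a torsion-free nilpotent subgroup $\Gamma$ of finite index
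\cite{Gr,DW}. By Malcev's theorem \cite[Ch.~II]{Ra}, $\Gamma$ is a cocompact
lattice in a simply connected nilpotent Lie group $G$. Its growth is
$\asymp r^Q$ for an integer $Q\ge\dim G$, with equality if and only if $\Gamma$
is abelian \cite{Bass}.
\end{enumerate}

\end{document}
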